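\documentclass{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\Q}{\mathbb Q}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathcal E}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\lin}{span}
\newcommand{\boproof}{\textbf{Proof.} }
\newcommand{\eoproof}{\hspace*{\fill}$\square$\vspace{5pt}}

\begin{document}
\setlength{\parindent}{0pt}
\setlength{\parskip}{1.6ex plus 0.4ex minus 0.4ex}

\title{Nash-equilibria of weighted integer programming games\\ in fixed dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study integer programming games in which arbitrarily many players, with weights
given in binary and strategies of polynomially bounded size, share a fixed number of
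resources. Minimizing the potential of such a game is NP-hard. We show that for
quadratic costs an exact pure Nash-equilibrium can still be computed in polynomial
time. In particular, this holds for weighted congestion games with affine latencies on
every fixed network. For cubic costs the problem is PLS-complete.
\end{abstract}

\section{A class of weighted IP games}

Consider $N$ players who share $n$ resources. Player $i$ has a positive integer
\emph{weight} $w_i$, a nonempty set $X_i\subseteq\{0,\dots,\Delta\}^n$ of
\emph{strategies}, and a \emph{private cost} $f_i:X_i\to\Q$ given by a table. For
example, $X_i$ may consist of the integer solutions of $A^ix=b^i$, $0\le x\le u^i$, where
$A^i$ is arbitrary and the entries of $u^i$ are at most $\Delta$. A \emph{profile}
$x=(x^1,\dots,x^N)$ assigns a strategy to each player and causes the \emph{load}
$S(x)=\sum_iw_ix^i$. Resource $j$ has an increasing convex cost function $c_j$. Player
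$i$ pays his private cost and the marginal cost of his share of the load,
\[
f_i(x^i)+\sum_{j=1}^n\Bigl(c_j\bigl(S(x)_j\bigr)-c_j\bigl(S(x)_j-w_ix^i_j\bigr)\Bigr).
\]
A profile is a (pure) \emph{Nash-equilibrium} if no player can lower his payment on his
own. When one player changes his strategy, his payment changes by the same amount as the
\emph{potential}
\[
\Phi(x)=\sum_{j=1}^nc_j\bigl(S(x)_j\bigr)+\sum_{i=1}^Nf_i(x^i).
\]
So the equilibria are the profiles at which no single player can decrease $\Phi$.
Throughout, $n$ is fixed, and \emph{polynomial} means polynomial in $\Delta$ and in the
binary encoding length of the remaining data.

For unit weights and no private costs, these games were introduced by Hemmecke, Onn and
Weismantel \cite{HOW} as an extension of Rosenthal's congestion games \cite{Ros}. When
the matrices $A^i$ come from a fixed list, they minimize $\Phi$ in polynomial time by
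$N$-fold integer programming, and so obtain an equilibrium. Weights rule out this
approach. If $n=2$, $c_1(y)=c_2(y)=y^2$ and every player chooses between the two unit
vectors, then minimizing $\Phi$ solves \textsc{Partition}. The question is whether
equilibria stay tractable when optimal profiles do not.

The best-known instance of this question concerns \emph{weighted congestion games} with
affine latencies. Here $\Delta=1$, and player $i$ pays $\sum_jx^i_j(a_jS(x)_j+b_j)$ with
$a_j,b_j\ge0$. After multiplication by $w_i$, this is the payment above for
\begin{equation}\label{eq:wcg}
c_j(y)=\tfrac12a_jy^2,\qquad
f_i(x^i)=\sum_{j=1}^n\Bigl(\tfrac12a_j(w_ix^i_j)^2+b_jw_ix^i_j\Bigr).
\end{equation}
This potential is due to Fotakis, Kontogiannis and Spirakis \cite{FKS}, and it gives a
pseudo-polynomial algorithm. Apart from affine latencies, only exponential ones guarantee
that an equilibrium exists \cite{HK}. Exact equilibria can be found in polynomial time on
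parallel links \cite{FKKMS} and on identical parallel links with restricted access
\cite{GLMM}, and constant-factor approximate equilibria can be found in general
\cite{CFGS}. If the network is part of the input, the exact problem is PLS-complete even
for series-parallel networks \cite{FKLMPS}. That paper names the two results on parallel
links as the only known efficient exact algorithms. We know of no polynomial algorithm
for a general fixed network.

We give such an algorithm for all games above with quadratic costs
(Theorem~\ref{thm:main}). It makes no assumption on the weights, the coefficients, the
private costs or the number of player types. The degree cannot be raised, since for cubic
costs the problem is PLS-complete with $15$ resources (Theorem~\ref{thm:hard}). The last
section adds the coupling constraints of \cite{HOW} and shows that the equilibrium can be
chosen with nearly optimal total cost.

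\section{Complexity results for quadratic cost functions}\label{sec:quad}

In this section $c_j(y)=\frac12a_jy^2$ with rational $a_j\ge0$. Linear terms can be moved
into the private costs. After scaling, the $a_j$ are even integers and the $f_i$ are
integral, so $\Phi$ is integral. We may also assume $a_j>0$. Indeed, multiply $\Phi$ by
$n(\Delta\sum_iw_i)^2+1$ and then replace each $a_j=0$ by $2$. This preserves every strict
inequality between two values of $\Phi$.

Number the players so that $w_1\ge\dots\ge w_N$. For a \emph{level} $k\in\{1,\dots,N\}$ put
\[
S_k(y)=\sum_{i\le k}w_iy^i,\qquad R_k(y)=\sum_{i>k}w_iy^i.
\]
On $\R^n$ we use
\[
\ip uv=\sum_ja_ju_jv_j,\qquad \|u\|=\sum_ja_j|u_j|,\qquad |u|=\max_j|u_j|,
\]
so that $|\ip uv|\le\|u\|\,|v|$. Orthogonality refers to $\ip\cdot\cdot$, and distances and
diameters refer to $\|\cdot\|$. A \emph{direction} is a nonzero $g\in\Z^n$ with
$|g|\le\Delta$. We fix the parameters
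\[
\kappa=n\cdot n!\,\Delta^n,\qquad K=(17\kappa^2\Delta^2)^n,\qquad \eps=\frac1{12K}.
\]

The plan is as follows. Around a profile $x$ we define a growing family of sets
$C_\tau(x)$. The smallest of them already contains everything that can be reached from $x$
by improving moves. If $\Phi$ does not drop too fast along this family, then the partial
sums $S_k$ on $C_\tau(x)$ lie in polynomially many small clusters. Dynamic programming then
minimizes $\Phi$ over $C_\tau(x)$ up to a small error, and the result is a profile around
which $\Phi$ drops even less. Repeating this gives an equilibrium.

We first need a bound on projections that does not depend on the $a_j$. Bounds of this
kind are due to Stewart \cite{Ste} and Todd \cite{Tod}. We include a proof.

\begin{lemma}\label{lem:proj}
Let $V$ be spanned by directions $g_1,\dots,g_m$, and let $P_V$ be the orthogonal
projection onto $V$. Then every $u\in\R^n$ satisfies
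$\|P_Vu\|\le\kappa\max_l|\ip{g_l}u|\le\kappa\Delta\|u\|$.
\end{lemma}

\boproof We may assume that the $g_l$ are independent and that $u\in V$. Let $G$ be the
matrix with rows $g_l$, and let $\pi_j=a_ju_j$. Consider the polyhedron of all $\pi'$ with
$G\pi'=G\pi$ such that each $\pi'_j$ is zero or has the sign of $\pi_j$. A nonzero recession
direction $z$ would satisfy $Gz=0$ and $z^{\top}u>0$, which contradicts $u\in V$. So $\pi$ is a
convex combination of vertices. By Cramer's rule, the entries of a vertex are at most
$n!\,\Delta^{n-1}|G\pi|$ in absolute value. Finally, $\|u\|=\sum_j|\pi_j|$ and
$|G\pi|=\max_l|\ip{g_l}u|$. \eoproof

A \emph{move} is a pair $(y,y')$ of profiles that differ in the strategy of exactly one
player $i$. It need not be improving. Its direction is $g=y'^{\,i}-y^i$, and its
\emph{height} is $\frac12(\Phi(y)+\Phi(y'))$. A \emph{step} is a triple $(p,q,g)$, where $g$ is
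a direction and $q-p\in\R g$. On every level $k\ge i$, the move gives the step
$(S_k(y),S_k(y'),g)$.

Fix a profile $x$, a level $k$ and $\tau\ge0$. Take steps $(p_t,q_t,g_t)$ for
$t=1,\dots,T$, where $T\ge0$, and an \emph{end point} $p_{T+1}$. Put $q_0=S_k(x)$. These data
form a \emph{$\tau$-walk from $x$} on level $k$ if, for every $t\in\{1,\dots,T+1\}$ and every
linear subspace $V$,
\begin{equation}\label{eq:walk}
w_k\dist(p_t-q_r,V)\le\tau ,
\end{equation}
where $r$ is the largest index in $\{1,\dots,t-1\}$ with $g_r\notin V$, and $r=0$ if there is
none. For $V=\{0\}$ this says that there is only a small gap between consecutive steps. For
general $V$ it says that the gaps do not accumulate across $V$ while the steps stay parallel
to $V$. Walks have the following properties.
\begin{itemize}
\item[(W1)] Translating the end point by $u$ gives a $(\tau+w_k\|u\|)$-walk. Translating each
step and the end point by vectors of norm at most $h/w_k$ gives a $(\tau+2h)$-walk.
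\item[(W2)] Appending a step $(p,q,g)$ to a $\tau$-walk that ends in $p$ gives a $\tau$-walk
that ends in $q$.
\item[(W3)] A $\sigma$-walk from $x$ to $S_k(z)$, followed by a $\tau$-walk from $z$, is a
$(\sigma+\tau)$-walk from $x$.
\item[(W4)] For $0\le r<t\le T+1$ and $V=\lin(g_{r+1},\dots,g_{t-1})$ we have
$w_k\dist(p_t-q_r,V)\le2\tau$.
\end{itemize}
Properties (W1) and (W3) follow from the triangle inequality. In (W2), the new left-hand
side of (\ref{eq:walk}) is zero if $g\notin V$, and it equals the one for $p$ if $g\in V$.
Property (W4) is (\ref{eq:walk}) if $r=0$ or $g_r\notin V$. Otherwise, condition
(\ref{eq:walk}) compares $p_r$ and $p_t$ with the same point, and $q_r-p_r\in V$.

A walk is \emph{over} a set $\E$ of moves if all its steps come from moves in $\E$. A
profile $y$ is \emph{$\tau$-reachable from $x$ over $\E$} if, on every level $k$, some
$\tau$-walk from $x$ over $\E$ ends in $S_k(y)$. The walks on different levels may be
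unrelated. Let $\E_\tau(x)$ be the smallest set $\E$ of moves that obeys the rule
\begin{equation}\label{eq:rule}
\parbox{0.8\linewidth}{if $y$ is $\tau$-reachable from $x$ over $\E$ and the move $(y,y')$ has
height at most $\Phi(x)+\tau$, then $(y,y')\in\E$.}
\end{equation}
Let $C_\tau(x)$ be the set of profiles that are $\tau$-reachable from $x$ over $\E_\tau(x)$.
Both sets grow with $\tau$. For a given level $k$, we write $y|z$ for the profile in which
players $1,\dots,k$ follow $y$ and the others follow $z$.

\begin{lemma}\label{lem:basic}
\begin{itemize}
\item[(a)] We have $x\in C_0(x)$. If $(y,y')\in\E_\tau(x)$, then $y,y'\in C_\tau(x)$.
\item[(b)] If $y,z\in C_\tau(x)$ and $u=S_k(y)-S_k(z)$, then $y|z\in C_{\tau+w_k\|u\|}(x)$.
\item[(c)] If $z\in C_\sigma(x)$ and $\Phi(z)\le\Phi(x)$, then
$C_\tau(z)\subseteq C_{\sigma+\tau}(x)$.
\end{itemize}
\end{lemma}

\boproof (a) For $x$, use walks without steps. A move $(y,y')$ enters $\E_\tau(x)$ only
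through (\ref{eq:rule}), so $y\in C_\tau(x)$. By (W2), also $y'\in C_\tau(x)$.

(b) We have $S_l(y|z)=S_l(y)$ for $l\le k$ and $S_l(y|z)=S_l(z)+u$ for $l>k$. In the second
case $w_l\le w_k$, and (W1) applies.

(c) Let $\E=\E_{\sigma+\tau}(x)$. By (W3), every profile that is $\tau$-reachable from $z$ over
$\E$ lies in $C_{\sigma+\tau}(x)$. Since $\Phi(z)+\tau\le\Phi(x)+\sigma+\tau$, the set $\E$ obeys
rule (\ref{eq:rule}) for $z$ and $\tau$. Hence $\E_\tau(z)\subseteq\E$, and the claim follows.
\eoproof

We call $x$ \emph{$(\alpha,\delta)$-stable} if
\[
\Phi(y)\ge\Phi(x)-\delta-\alpha\tau\qquad\text{for all }\tau\ge0\text{ and }y\in C_\tau(x).
\]
If this holds with $\delta<1$, then $x$ is an equilibrium. Indeed, an improving move $(x,x')$
would lie in $\E_0(x)$. This would give $x'\in C_0(x)$, although $\Phi(x')\le\Phi(x)-1$.

The next two lemmas describe the surroundings of a stable profile. Fix a level $k$. The
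\emph{label} of a move $(y,y')$ of a player $i\le k$ consists of $i$, $y^i$, $y'^{\,i}$ and the
integer vector $\lfloor R_k(y)/(\eps w_k)\rfloor$. All entries of $R_k(y)$ lie in
$[0,N\Delta w_k]$. So the number of labels is at most the polynomial
\[
M=N(\Delta+1)^{2n}(N\Delta/\eps+1)^n .
\]

\begin{lemma}\label{lem:key}
Let $x$ be $(\eps,\delta)$-stable, and put $\eta=(4\delta+8\tau)/w_k$. Let $(y,y')$ and $(z,z')$ be
moves in $\E_\tau(x)$ with the same label on level $k$, and let $g$ be their direction. Then
$u=S_k(y)-S_k(z)=S_k(y')-S_k(z')$ satisfies
\[
|\ip gu|\le3\eps\|u\|+\eta .
\]
\end{lemma}

\boproof Let $i$ be the moving player and $\rho=R_k(y)-R_k(z)$, so that $|\rho|\le\eps w_k$.
Expanding the squares gives
\[
\Phi(y'|z')+\Phi(z|y)=\Phi(y)+\Phi(z')-\ip u\rho+w_i\ip gu .
\]
The private costs cancel because both moves make the same change of strategy.

Add a constant to $\Phi$ so that $\Phi(x)=0$. By Lemma~\ref{lem:basic}(a),(b) and stability,
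each term on the left is at least $-\delta-\eps(\tau+w_k\|u\|)$. Both moves have height at most
$\tau$, and $\Phi(y'),\Phi(z)\ge-\delta-\eps\tau$. Hence $\Phi(y),\Phi(z')\le2\tau+\delta+\eps\tau$.
Together with $|\ip u\rho|\le\eps w_k\|u\|$, this yields
\[
w_i\ip gu\ge-3\eps w_k\|u\|-4\delta-8\tau .
\]
Now use $w_i\ge w_k$, and exchange the two moves to get the opposite bound. \eoproof

So the label of a step nearly determines its position along its own direction. We show that
a bounded number of labels nearly determines the end point of a walk of any length. The
induction over spans resembles the one used for successive projections in \cite{ADW}.

\begin{lemma}\label{lem:count}
Let $x$ be $(\eps,\delta)$-stable. On each level $k$, the end points of all $\tau$-walks from $x$
over $\E_\tau(x)$ can be covered by $M^{2^{n+1}}$ sets of diameter at most
$4K\eta=4K(4\delta+8\tau)/w_k$.
\end{lemma}

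\boproof For $0\le r<t\le T+1$, the \emph{piece} $[r,t]$ of a walk starts in $q_r$, ends in
$p_t$, and has the span $V=\lin(g_{r+1},\dots,g_{t-1})$. We define its \emph{signature} and its list
of \emph{special points} by induction on $\dim V$.

If $t=r+1$, the signature is empty and the special points are $q_r$ and $p_t$. Otherwise, let $s$
be the smallest index such that $g_{r+1},\dots,g_s$ span $V$. Let $s'$ be the largest index such
that $g_{s'},\dots,g_{t-1}$ span $V$. The pieces $[r,s]$ and $[s',t]$ have spans of dimension
$\dim V-1$. The signature of $[r,t]$ consists of their two signatures and the labels of the moves
behind steps $s$ and $s'$. Its special points are those of $[r,s]$ followed by those of $[s',t]$.

A signature determines the span and contains $2^{\dim V+1}-2$ labels. So there are at most
$M^{2^{n+1}}$ signatures. Take two walks whose pieces $[0,T+1]$ have the same signature. Their
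lengths may differ, but their recursions and their special points correspond to each other. By a
\emph{difference} we mean the difference of two corresponding special points. Let $U$ be the
largest norm of a difference, and put $\gamma=3\eps U+\eta$. It suffices to show $U\le4K\eta$.

\emph{Claim.} For two corresponding pieces in the recursion, with span $V$ of dimension $m$, there
is a vector $z\perp V$ such that all their differences lie within $(17\kappa^2\Delta^2)^m\gamma$ of
$z$.

By (W4), the difference of the ends minus the difference of the starts lies within
$4\tau/w_k\le\gamma$ of $V$. This proves the claim for $m=0$.

Let $m\ge1$ and $\omega=(17\kappa^2\Delta^2)^{m-1}\gamma$. Let $z_1$ be the vector given by induction
for the subpieces $[r,s]$. By Lemma~\ref{lem:key}, the difference $u$ at $p_s$ satisfies
$|\ip{g_s}u|\le\gamma$. Since $\|z_1-u\|\le\omega$, we get $|\ip{g_s}{z_1}|\le2\Delta\omega$. Moreover,
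$z_1$ is orthogonal to $g_{r+1},\dots,g_{s-1}$. Lemma~\ref{lem:proj} gives
$\|P_Vz_1\|\le2\kappa\Delta\omega$. Hence all differences of $[r,s]$ lie within $3\kappa\Delta\omega$ of
$z=z_1-P_Vz_1$. In the same way, using the difference at $q_{s'}$, all differences of $[s',t]$ lie
within $3\kappa\Delta\omega$ of some $z'\perp V$.

Comparing starts and ends, we obtain $z'-z\in V+e$ for some $e$ with
$\|e\|\le6\kappa\Delta\omega+\gamma\le7\kappa\Delta\omega$. As $z'-z\perp V$, we have $z'-z=e-P_Ve$. By
Lemma~\ref{lem:proj}, $\|z'-z\|\le14\kappa^2\Delta^2\omega$. So all differences lie within
$17\kappa^2\Delta^2\omega$ of $z$, and the claim is proved.

Apply the claim to the two whole walks. Both start in $S_k(x)$, so one difference is zero.
Therefore $U\le2K\gamma=U/2+2K\eta$, that is, $U\le4K\eta$. \eoproof

We now optimize over $C_\tau(x)$. The proof rounds the states of a dynamic program, as in
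approximation schemes for knapsack problems \cite{IK}. Lemma~\ref{lem:count} keeps the number of
states polynomial however small $\delta$ is.

\begin{lemma}\label{lem:dp}
Let $x$ be $(\eps,\delta)$-stable with $\delta>0$, and put $h=\delta/12$. Given $x$ and rational
$\delta$ and $\tau\ge0$, one can compute a profile $z\in C_{\tau+4h}(x)$ with
\[
\Phi(z)\le\min\{\Phi(y):y\in C_\tau(x)\}+h
\]
in time polynomial in $\Delta$, in $\tau/\delta$ and in the encoding length of the input.
\end{lemma}

\boproof \emph{Rounding.} Let $\mu_{kj}$ be the largest number $2^l$, $l\in\Z$, with
\[
\mu_{kj}\le\frac1{nN}\min\Bigl\{\frac h{a_jw_k},\ \sqrt{h/a_j}\Bigr\}.
\]
It is nondecreasing in $k$. For a profile $y$ put $\tilde S_0(y)=0$. Obtain $\tilde S_k(y)$ from
$\tilde S_{k-1}(y)+w_ky^k$ by rounding each coordinate $j$ down to a multiple of $\mu_{kj}$. The error
$e=S_k(y)-\tilde S_k(y)$ satisfies $|e_j|\le N\mu_{kj}$, and so
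\begin{equation}\label{eq:err}
w_k\|e\|\le h,\qquad \ip ee\le h .
\end{equation}
Profiles are thus the paths from level $0$ to level $N$ in a layered graph. Its nodes on level $k$
are the vectors $\tilde S_k(y)$, and its arcs into level $k$ carry the strategies of player $k$.

Suppose that a subgraph of polynomial size is given. For paths $y$ with a fixed last node $p$, by
(\ref{eq:err}), $\Phi(y)$ exceeds
\[
\ip p{S(y)}-\tfrac12\ip pp+\sum_if_i(y^i)
\]
by an amount in $[0,h]$. This expression is additive along the path. Shortest path computations
for all $p$ therefore minimize $\Phi$ over the subgraph up to an error $h$. We may also prescribe a
node of the path, and a strategy $y^i=\xi$. The height of the move that replaces $\xi$ by $\xi'$ is
$\Phi(y)+\frac12w_i\ip{\xi'-\xi}{S(y)}$ plus a constant. So it can be minimized in the same way.

\emph{The procedure.} A \emph{mark} on level $k$ is a tuple $(p,i,\xi,\xi')$ with a node $p$ on level
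$k$, a player $i\le k$ and distinct $\xi,\xi'\in X_i$. It stands for the step
$(p,\,p+w_i(\xi'-\xi),\,\xi'-\xi)$. A move $(y,y')$ of player $i$ \emph{produces} the mark
$(\tilde S_k(y),i,y^i,y'^{\,i})$ on each level $k\ge i$. By (\ref{eq:err}), the steps of the move and
of this mark differ by a translation of norm at most $h/w_k$.

Start with no stored marks. Repeat the following round until it stores no new mark.
\begin{enumerate}
\item Build a subgraph $H$ level by level, starting from the node $0$. Keep a node on level $k$ if it
is the successor of a kept node and is the end point of a $(\tau+2h)$-walk from $x$ whose steps are
stored marks of level $k$. Keep all arcs between kept nodes.
\item For each mark whose node lies in $H$, consider the moves $(y,y')$ that produce it and for which
$y$ is a path in $H$. If there are any, minimize their height up to an error $h$. Store the mark if
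the move found has height at most $\Phi(x)+\tau+h$.
\end{enumerate}
Finally, return a path $z$ in $H$ that minimizes $\Phi$ up to an error $h$.

\emph{Every path in $H$ lies in $C_{\tau+4h}(x)$.} Assume inductively that each stored mark is produced
by a move in $\E_{\tau+4h}(x)$. Replace the marks in a walk by these moves. By (W1),
\begin{equation}\label{eq:sound}
\parbox{0.8\linewidth}{each point within $h/w_k$ of a node of $H$ on level $k$ is the end point of a
$(\tau+4h)$-walk from $x$ over $\E_{\tau+4h}(x)$.}
\end{equation}
With (\ref{eq:err}), each path in $H$ lies in $C_{\tau+4h}(x)$. By (\ref{eq:rule}), each move accepted
in the round lies in $\E_{\tau+4h}(x)$. This completes the induction.

\emph{Every profile in $C_\tau(x)$ is a path in the final $H$.} Let $\E$ be the set of moves all of whose
marks are stored at the end. Let $y$ be $\tau$-reachable from $x$ over $\E$. By (W1) and (\ref{eq:err}),
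every $\tilde S_k(y)$ passes the walk test in part~1 of the last round, so $y$ is a path in $H$. If a move
$(y,y')$ has height at most $\Phi(x)+\tau$, then all its marks pass the test in part~2, so $(y,y')\in\E$.
Thus $\E$ obeys (\ref{eq:rule}) and contains $\E_\tau(x)$. This proves the assertion. Hence $z$ has the
required properties.

\emph{The size of $H$.} By (\ref{eq:sound}) and Lemma~\ref{lem:count}, the nodes on level $k$ are covered
by $M^{2^{n+1}}$ sets of diameter at most $\Lambda h/w_k$, where $\Lambda=4K(80+8\tau/h)$. We count the
values of each coordinate $j$ on level $k$.

If $a_jw_k^2\ge h$, then $\mu_{kj}>h/(2nNa_jw_k)$. So each of the covering sets contributes at most
$2nN\Lambda+1$ values.

Otherwise, let $k'<k$ be the last level with $a_jw_{k'}^2\ge h$, or $k'=0$ if there is none. On the levels
$l=k'+1,\dots,k$, the mesh $\mu_{lj}$ has one common value $\mu$, and $\mu>w_l/(2nN)$. An arc into such a
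level changes coordinate $j$ by at most $(2nN\Delta+1)\mu$. So each value on level $k'$ leads to at most
$2N(2nN\Delta+1)+1$ values on level $k$.

Since $n$ is fixed, $H$ has polynomial size. It only grows from round to round. Therefore the numbers of
marks and of rounds are polynomial too.

\emph{The walk test.} At position $t$ of a walk, call $r\in\{1,\dots,t-1\}$ a \emph{pivot} if $g_r$ does not
lie in $V_r=\lin(g_{r+1},\dots,g_{t-1})$. The directions of the pivots are independent, so there are at most
$n$ of them. Each $V_r$ is spanned by the directions of the pivots after $r$. For any subspace $V$, the index
$r$ in (\ref{eq:walk}) is a pivot or $0$, and $V\supseteq V_r$. Hence it is enough to check (\ref{eq:walk})
for the at most $n+1$ spaces $V_r$ where $r$ is a pivot or $0$. Each check is a linear program.

The pivots at position $t+1$ arise by appending $t$ and deleting any pivot whose direction lies in the span
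of the later ones. So walks correspond to paths in a graph whose vertices are lists of at most $n$ stored
marks. The walk test is a search in this graph of polynomial size. \eoproof

It remains to improve the stability of a profile. The argument follows the proof of Ekeland's variational
principle \cite{Eke}, with Lemma~\ref{lem:basic}(c) in the role of the triangle inequality.

\begin{theorem}\label{thm:main}
Let $n$ be fixed, and let all $c_j$ be convex quadratic polynomials with rational coefficients. Given a
weighted IP game and a profile $x$, one can compute a Nash-equilibrium $x^*$ with $\Phi(x^*)\le\Phi(x)$ in
time polynomial in $\Delta$ and in the binary encoding length of the game.
\end{theorem}

\boproof Choose a positive integer $L$ of polynomial magnitude with $2^{L-1}\ge\max\Phi-\min\Phi$, and put
$\beta=\eps/L$. Every profile is $(0,2^{L-1})$-stable. We show how to pass from an $(\alpha,\delta)$-stable
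profile $x$ with $\alpha'=\alpha+\beta\le\eps$ to an $(\alpha',\delta/2)$-stable profile $z$ with
$\Phi(z)\le\Phi(x)$. After $L$ such phases we have an $(\eps,\frac12)$-stable profile, which is an
equilibrium.

Note that $x$ is $(\eps,\delta)$-stable, and put $h=\delta/12$. For each multiple $\tau$ of $h$ in
$[0,\delta/\beta+h]$, compute the profile $z_\tau$ of Lemma~\ref{lem:dp}. This takes polynomial time, because
$1/\beta$ is polynomial. Among the pair $(x,0)$ and the pairs $(z_\tau,\tau+4h)$, choose a pair $(z,\sigma)$
that minimizes $\Phi(z)+\alpha'\sigma$. Then $z\in C_\sigma(x)$ and $\Phi(z)\le\Phi(x)$. We claim that
\begin{equation}\label{eq:prox}
\Phi(z)+\alpha'\sigma\le\Phi(y)+\alpha'\tau+6h\qquad\text{for all }\tau\ge0\text{ and }y\in C_\tau(x).
\end{equation}
If $\tau>\delta/\beta$, stability gives $\Phi(y)+\alpha'\tau\ge\Phi(x)-\delta+\beta\tau>\Phi(x)$, and we compare
with the pair $(x,0)$. Otherwise, let $\tau'$ be the multiple of $h$ in $[\tau,\tau+h)$. Then
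$\Phi(z_{\tau'})\le\Phi(y)+h$ and $\alpha'(\tau'+4h)\le\alpha'\tau+5h$. This proves (\ref{eq:prox}).

Now let $y\in C_\tau(z)$. By Lemma~\ref{lem:basic}(c), $y\in C_{\sigma+\tau}(x)$. So (\ref{eq:prox}) gives
$\Phi(y)\ge\Phi(z)-\delta/2-\alpha'\tau$, as required. \eoproof

\begin{corollary}
For every fixed number of resources, and in particular on every fixed network, a pure Nash-equilibrium of a
weighted congestion game with affine latencies can be computed in polynomial time. The players may have
different strategy sets, and the weights and latency coefficients are given in binary.
\end{corollary}

\boproof Apply Theorem~\ref{thm:main} with $\Delta=1$ to the game (\ref{eq:wcg}). \eoproof

The identity behind (\ref{eq:wcg}) holds for all integer strategies. So the corollary also covers players who
split their traffic into polynomially many packets, each player with his own packet size $w_i$. The degree of
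the polynomial in Theorem~\ref{thm:main} is $2^{O(n)}$. Notice also that the bound is polynomial in $\Delta$,
whereas the bound of \cite{HOW} for unit weights and fixed types is polynomial in $\log\Delta$. Thus neither
result contains the other.

\section{Complexity results for cubic cost functions}

Lemma~\ref{lem:key} depends on the constant curvature of the costs. With cubic costs, one player can change the
curvature that the others face, and this makes the problem hard. We reduce from \textsc{Circuit-Flip}, which is
PLS-complete \cite{JPY}. There, a Boolean circuit computes the binary digits of a function
$F:\{0,1\}^m\to\Z_+$. One seeks an input whose value cannot be decreased by changing one bit. As in \cite{SY},
two copies of a circuit take turns in holding the current solution.

\begin{theorem}\label{thm:hard}
Computing a Nash-equilibrium of a weighted IP game is PLS-complete for $n=15$, even if $\Delta$ is given in unary
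and each $c_j$ is a positive multiple of $y^2$ or of $y^3$.
\end{theorem}

\boproof The potential shows membership in PLS. For an input $z$ of \textsc{Circuit-Flip}, let $z^+$ be its first
better neighbor, or $z^+=z$ if there is none. Put $\ell(z)=j$ if $z^+=z+e_j$, put $\ell(z)=-j$ if $z^+=z-e_j$, and
put $\ell(z)=0$ if $z^+=z$. Take a circuit of NOR gates with one or two predecessors each that computes the bits of
$F(z)$ and of $\ell(z)+m$. We may assume that the output gates are distinct and have no successors.

\emph{The players of one copy.} We use positions $1,\dots,R$. Input $j$ gets position $j$. Then each gate gets two
consecutive positions, in topological order, with more significant bits of $F$ coming earlier. Position $R$ is an
extra one. Put $D=4m+2$, $\Gamma=3D+1$ and $\theta_s=\Gamma^{R-s}$. Each player chooses a value $v$ and thereby
\emph{writes} integers at some positions.
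\begin{itemize}
\item Input player $j$ has weight $\theta_j$. He chooses $v\in\{0,1\}$ and writes $v$ at $j$.
\item The gate with positions $s,s+1$ has a player of weight $\theta_{s+1}$. He chooses $v\in\{0,1,2\}$ and writes
$-v$ at $s$. If $v=0$, he also writes $1$ at $s+1$.
\item Each input and each gate has a wire player at its last position $s$. He chooses $v\in\{0,1\}$, writes $-v$ at
$s$, and writes $v$ at the first position of every successor gate. If he carries the bit of value $2^t$ of
$\ell(z)+m$, he writes $2^tv$ at $R$. His weight is the absolute value of the sum of the numbers he writes for
$v=1$, each multiplied by the $\theta$ of its position.
\item The index player has weight $1$. He chooses $v\in\{0,\dots,D\}$ and writes $-v$ at $R$.
\end{itemize}
Let $r_s$ be the total written at $s$, so that $|r_s|\le D$, and put $Z=\sum_s\theta_sr_s$. Exactly one player writes
$-v$ at $s$. He can make $r_s$ zero without affecting earlier positions. If $r_s$ is the first nonzero total, this
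takes $|Z|$ from above $\frac23\theta_s$ to below $\frac13\theta_s$. If all totals vanish, we call the copy
\emph{correct}. Then $Z=0$ and the wire players carry the true values of the circuit.

\emph{The target function.} Take two copies $b=0,1$, with inputs $z^b$ and sums $Z_b$. Let $\ell_b$ be the value of
the index player minus $m$. Let $F_b$ be the sum of weight times value over the wire players for the bits of $F$. In
a correct copy, $\ell_b=\ell(z^b)$, and $F_b$ is a strictly increasing function of $F(z^b)$ that does not depend on
$b$.

For $j=\pm1,\dots,\pm m$, add a flag player of weight $\theta_{|j|}$ who chooses $\varphi_j\in\{0,1\}$. Add a
controller of large weight $\Omega$ who chooses $\lambda\in\{0,1\}$ and $\ell\in\{-m,\dots,m\}$. Put
$Y=\sum_{j=1}^m\theta_j(z^1_j-z^0_j-\varphi_j+\varphi_{-j})$ and
\begin{align*}
E_1&=(1-\lambda)Z_0^2+\lambda Z_1^2, &
E_4&=\textstyle\sum_j\theta_{|j|}\varphi_j\bigl(2(\ell-j)^2-1\bigr),\\
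E_2&=(1-\lambda)F_0+\lambda F_1, &
E_5&=Y^2,\\
E_3&=(1-\lambda)(\ell-\ell_0)^2+\lambda(\ell+\ell_1)^2, &
E_6&=Z_0^2+Z_1^2 .
\end{align*}
Let $E=\sum_tW^{6-t}E_t$, where the integer $W$ exceeds $1+2|E_t|$ for all $t$ and all profiles. Then $E$ orders
profiles lexicographically by $(E_1,\dots,E_6)$.

Suppose that no player can decrease $E$. We treat $\lambda=0$; the case $\lambda=1$ is symmetric. In each of the
following deductions, the move that is used leaves the earlier terms $E_t$ unchanged.
\begin{enumerate}
\item Copy $0$ is correct, since otherwise one of its players could decrease $E_1$.
\item We have $\ell=\ell(z^0)$, since otherwise the controller could decrease $E_3$.
\item We have $\varphi_j=1$ exactly if $j=\ell$, since otherwise a flag player could decrease $E_4$.
\item Now $Y=\sum_j\theta_j(z^1_j-(z^0)^+_j)$. So $z^1=(z^0)^+$, since otherwise the first wrong input player of copy
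$1$ could decrease $E_5$.
\item Copy $1$ is correct, since otherwise one of its players could decrease $E_6$.
\end{enumerate}
If $(z^0)^+\ne z^0$, then $F_1<F_0$. Switching to $\lambda=1$ would keep $E_1=0$ and decrease $E_2$. Hence $z^\lambda$
solves \textsc{Circuit-Flip}.

\emph{The resources.} An \emph{aggregate} is a sum $\sum_iw_iu_i$ over the players other than the controller, where
$u_i$ is a polynomially bounded integer that depends only on the choice of player $i$. The quantities
$Z_b,F_b,\ell_b,\ell_b^2,Y$, $\sum_j\theta_{|j|}\varphi_j$ and $\sum_jj\theta_{|j|}\varphi_j$ are aggregates. Every
aggregate is a sum of private costs.

Let $X$ denote a polynomially bounded nonnegative integer that depends only on the controller's choice, and let $U$
denote an aggregate. Up to private costs, $E$ is a positive combination of three terms $U^2$, eight terms $XU$ and two
terms $XU^2$. In the products $XU$, signs go into $U$, and adding a constant to $X$ changes only private costs.

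Add one polynomially bounded constant to all $u_i$ to make them nonnegative. This shifts every aggregate by the same
number $t$, which does not depend on $\Omega$. So a resource can be given the load $\Omega X+t\pm U$. We have
\begin{align*}
(t+U)^2&=U^2+\bigl[2tU+t^2\bigr],\\
\frac{(\Omega X+t+U)^2}{2\Omega}&=XU+\Bigl[\frac{\Omega X^2}2+tX\Bigr]+\frac{(t+U)^2}{2\Omega},\\
\frac{(\Omega X+t+U)^3+(\Omega X+t-U)^3}{6\Omega}&=XU^2+\Bigl[\frac{(\Omega X+t)^3}{3\Omega}\Bigr]+\frac{tU^2}\Omega .
\end{align*}
This uses $3+8+4=15$ resources. Different choices of a player give different strategy vectors, so private costs can
cancel the terms in square brackets. For a suitable $\Omega$ of polynomial encoding length, the remaining error terms
give $0\le\Phi-E<1$. As $E$ is integral, every move that decreases $E$ decreases $\Phi$. So every equilibrium yields a
solution of \textsc{Circuit-Flip}. \eoproof

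\section{Extension of results}

The games of \cite{HOW} may have a coupling constraint $\sum_iB^ix^i\le b^0$ with $B^i\in\Z^{d\times n}$. A profile
that satisfies it is \emph{feasible}. It is a \emph{generalized Nash-equilibrium} if no player can lower his payment by a
change that keeps the profile feasible. Without private costs, $\sum_jc_j(S(x)_j)$ is the cost of a provider who serves
all players, and the equilibrium found in \cite{HOW} minimizes it. With weights, exact minimization is NP-hard. We can,
however, come arbitrarily close while keeping the equilibrium exact.

\begin{theorem}
Let $n$ and $d$ be fixed, let the entries of all $B^i$ be at most $\Delta$ in absolute value, and let
$c_j(y)=\frac12a_jy^2+b_jy$ with rational $a_j,b_j\ge0$. Assume that a feasible profile exists.
\begin{itemize}
\item[(a)] A generalized Nash-equilibrium can be computed in polynomial time. Its potential can be required to be at most
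that of a given feasible profile.
\item[(b)] Let there be no private costs, and let $0<\zeta\le1$. A generalized Nash-equilibrium whose cost to the provider is
at most $1+\zeta$ times the minimum can be computed in time polynomial in $\Delta$, $1/\zeta$ and the encoding length.
\end{itemize}
\end{theorem}

\boproof (a) The sums $B_k(y)=\sum_{i\le k}B^iy^i$ take only polynomially many values. So dynamic programming finds a feasible
profile. Repeat Section~\ref{sec:quad} with all profiles, including both profiles of a move, required to be feasible. Two
changes are needed.

First, add $B_k(y)$ to the label of a move $(y,y')$ on level $k$. Then $M$ stays polynomial. Lemma~\ref{lem:basic}(b) holds
whenever $y|z$ is feasible, and it is used only in Lemma~\ref{lem:key}. There $B_N(y'|z')=B_N(z')$ and $B_N(z|y)=B_N(y)$, so both
profiles are feasible.

Second, in Lemma~\ref{lem:dp}, let the shortest path computations also record $B_k(y)$. The feasibility of $y$, and of the
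profile $y'$ obtained by a prescribed change of strategy, can then be read off from the last state. All other arguments are
unchanged.

(b) Put $\gamma=\zeta/(4N)$. Classify each coordinate of $S_k$ as being zero or by the integer part of its logarithm to the base
$1+\gamma$. Add the players one at a time. On level $k$, keep one partial profile for each value of $B_k$ and each combination of
classes. There are polynomially many of these.

Let $y$ be an optimal feasible profile. By induction on $k$, some kept partial profile $z$ has $B_k(z)=B_k(y)$ and
$S_k(z)\le(1+\gamma)^kS_k(y)$ in every coordinate. So the best feasible profile kept on level $N$ costs at most
$(1+\gamma)^{2N}\le1+\zeta$ times the minimum. Apply (a) to this profile. Since $\Phi$ is the provider's cost, the resulting
equilibrium is at least as cheap. \eoproof

\end{document}
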